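# A Short Proof of a Corrected Limit Theorem for the Composite Coefficient of Determination

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short derivation of the limit distributions of the kernel estimator of the composite coefficient of determination (CCD), the subject of Theorem 1 of Kong, Xia and Zhong (2018). We keep their conditions on the densities, kernel and bandwidth $h$, reading each compact support as a finite union of intervals. Their theorem is false as printed, so we prove a corrected version. Root-$n$ normality holds over their whole bandwidth range after removal of an explicit boundary bias of order $h^3$. The original centering is valid exactly when this bias vanishes or $nh^6\to0$. Under independence, $nh$ times the estimator tends to a constant, and its fluctuations are asymptotically normal. Both results come from one algebraic identity and one lemma on local averages. When the conditions hold uniformly over the predictors, a bounded-difference argument also recovers their sure screening results.

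**Keywords:** boundary bias, kernel regression, quadratic form, test of independence, variable screening.

## 1 Introduction

The dependence of one random variable on another can be measured by how well its binarizations are predicted by the other. For continuous variables this leads to the coefficient of Dette, Siburg and Stoimenov (2013), which is also the limit of the rank correlation of Chatterjee (2021). Kong, Xia and Zhong (2018), henceforth KXZ, averaged the two directions of prediction to obtain the CCD, and estimated it from the residual sums of squares of kernel regressions. Several other estimators have been analyzed since. Zhang, Chen and Zhu (2022) proved asymptotic normality for a slicing estimator. Azadkia and Dette (2026) used double-indexed permutation statistics to find the null limit of the kernel estimator of Dette, Siburg and Stoimenov. Dette and Han (2026) obtained efficient estimators by cross-fitting.

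This paper concerns the estimator of KXZ and their main result, Theorem 1. Neither half of that theorem holds in the generality stated (Remarks 1 and 2). We prove the correct limits under the same conditions, read as in Section 2.2, and determine when the printed conclusions hold.

Three features keep the proof short. First, we expand the residual sum of squares exactly, leaving the random denominators inside the smoothing matrix. Second, conditioning on the predictors and one response makes the other errors independent, so second moments control the remainders. Third, the same expansion serves under dependence and independence. No empirical process theory, permutation limit theorem or sample splitting is needed. Bernstein's inequality and the ordinary central limit theorem give the limits at both scales considered by KXZ. A general theorem of Hall (1984) enters only for the finer null fluctuations. We know of no earlier proof for this estimator other than the one in the online supplement of KXZ, which we have not seen, and we use none of their results.

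Several ingredients are classical. Doksum and Samarov (1995) developed root-$n$ theory for the nonparametric coefficient of determination. The trace of our matrix $A$ is a standard notion of degrees of freedom (Hastie and Tibshirani, 1990). The kernel $2K-K*K$ also governs the null limits of Fan, Zhang and Zhang (2001). The boundary contribution to integrated squared bias is familiar from Gasser and Müller (1979).

Section 2 states the limit theorem and compares it with the printed one. Section 3 treats variable screening. The proofs are collected in the Supplement that follows.

## 2 Composite Coefficient of Determination

### 2.1 Definition of CCD

Let $Z=(U,V)$ have marginal densities $f_U,f_V$, marginal distribution functions $F_U,F_V$, and conditional distribution functions $F_{V|U},F_{U|V}$. A subscript 1 refers to the regression of $V$ on $U$. The same symbol with subscript 2 is defined by exchanging the roles of $U$ and $V$. Put
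$$
C_{V|U}(v)=E\{I(V<v)-F_{V|U}(v|U)\}^2,\qquad \theta_1=\int C_{V|U}\,dF_V .
$$
The normalizing constant of KXZ is $\int F_V(1-F_V)\,dF_V=1/6$, so
$$
CCD=1-3(\theta_1+\theta_2).
$$

### 2.2 Estimation of CCD

Let $Z_i=(U_i,V_i)$, $1\le i\le n$, be independent copies of $Z$. For a kernel $K$ and a bandwidth $h=h_n$, define
$$
W_{ij}=\frac{K\{(U_j-U_i)/h\}}{\sum_l K\{(U_l-U_i)/h\}},\qquad
T_1=\frac1{n^2}\sum_{i,k}\Big\{I(V_i<V_k)-\sum_jW_{ij}I(V_j<V_k)\Big\}^2,
$$
with $0/0=0$. Almost surely there are no ties, so both empirical normalizing constants of KXZ equal
$$
\hat D=\frac1n\sum_{k=0}^{n-1}\frac kn\Big(1-\frac kn\Big)=\frac{1-n^{-2}}6 .
$$
Their estimator is therefore
$$
\widehat{CCD}=1-\frac{T_1+T_2}{2\hat D}=1-3(T_1+T_2)+O(n^{-2}).\tag{2.1}
$$

KXZ assume that $U$ and $V$ have compact supports $\mathcal X_1$ and $\mathcal X_2$, and impose the following conditions.

**(A1)** $\inf_{\mathcal X_1}f_U>0$ and $\inf_{\mathcal X_2}f_V>0$.

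**(A2)** The marginal and joint densities have bounded derivatives up to order three.

**(A3)** $K$ is a bounded, symmetric probability density with bounded support.

**(A4)** $nh^8\to0$ and $nh^2/\log^2n\to\infty$.

By (A1), the densities jump at the edges of their supports, so (A2) cannot be meant on the whole line. Throughout, we take each support to be a finite union of nondegenerate compact intervals. We read (A2) on $\mathcal X_1$, $\mathcal X_2$ and $\mathcal X_1\times\mathcal X_2$, with one-sided derivatives at the edges.

Write $R(K)=\int K^2$ and $K^*=2K-K*K$, so that $K^*(0)=2K(0)-R(K)$. Let $\ell=(|\mathcal X_1|+|\mathcal X_2|)/2$ be the mean length of the supports. Define
$$
\kappa=\int_0^\infty\left\{\frac{\int_{-s}^\infty xK(x)\,dx}{\int_{-s}^\infty K(x)\,dx}\right\}^2ds,\qquad
q_1(u)=f_U(u)\int\{\partial_uF_{V|U}(v|u)\}^2dF_V(v),
$$
$$
\psi_1(Z)=\int\{I(V<t)-F_{V|U}(t|U)\}^2dF_V(t)+C_{V|U}(V).
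$$
With sums over the endpoints of the intervals, set
$$
\beta=3\kappa\Big\{\sum_{e\in\partial\mathcal X_1}q_1(e)+\sum_{e\in\partial\mathcal X_2}q_2(e)\Big\},\qquad
\Phi=9\operatorname{Var}\{\psi_1(Z)+\psi_2(Z)\}.
$$

**Theorem 1.** *Assume (A1)–(A4), read as above.*

*(i) With $N(0,0)$ denoting the point mass at zero,*
$$
n^{1/2}\big(\widehat{CCD}-CCD+\beta h^3\big)\xrightarrow{d}N(0,\Phi).
$$

*(ii) If $U$ and $V$ are independent, then $nh\,\widehat{CCD}\to\ell K^*(0)$ in probability, and*
$$
h^{-1/2}\big\{nh\,\widehat{CCD}-\ell K^*(0)\big\}\xrightarrow{d}N\big(0,\tfrac25\,\ell R(K^*)\big).
$$

**REMARK 1.** For $CCD>0$, KXZ assert (i) without the term $\beta h^3$. By Theorem 1, their assertion holds if and only if $\beta=0$ or $nh^6\to0$. For a counterexample, take
$$
f(u,v)=1+\tfrac12(2u-1)(2v-1)\ \text{ on }[0,1]^2,\qquad K=\tfrac12I_{[-1,1]},\qquad h=n^{-1/7}.
$$
Conditions (A1)–(A4) hold and $CCD=1/60$. Here $\partial_uF_{V|U}(v|u)=v^2-v$, so $q_1=q_2=1/30$. Since $\kappa=1/12$, we get $\beta=1/30$. Hence $n^{1/2}(\widehat{CCD}-CCD)\to-\infty$ in probability.

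**REMARK 2.** Under independence, KXZ assert that $nh\,\widehat{CCD}+R(K)$ converges in law to $\Lambda=\sum_j\lambda_j(\chi^2_{1j}-1)$, with square-summable weights depending only on $K$. This can be refuted without Theorem 1. Replacing $(U,V,h)$ by $(2U,2V,2h)$ preserves both the conditions and the estimator. Thus $\Lambda-R(K)$ and $2\{\Lambda-R(K)\}$ would have the same law, although their means differ.

By Theorem 1, the true limit is the constant $R(K)+\ell K^*(0)$. The printed form holds only when this constant is zero, and then every $\lambda_j$ is zero. This happens for the leave-one-out estimator when $\ell=1$. That estimator is obtained by resetting $K(0)$ to zero, so Theorem 1 covers it too. The permutation tests used by KXZ do not rely on the printed limit and remain valid.

## 3 CCD-based Variable Screening

Given a response $Y$ and predictors $X_1,\dots,X_p$, let $\omega_k$ be the CCD of $(X_k,Y)$ and $\hat\omega_k$ its estimate. Fix $c>0$ and $\tau\in[0,1/2)$, and select $\hat{\mathcal D}=\{k:\hat\omega_k\ge cn^{-\tau}\}$. We say that (A1) and (A2) hold *uniformly* if their bounds are common to all pairs $(X_k,Y)$, and the lengths of the support intervals and of the gaps between them have a common positive lower bound.

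**Theorem 2.** *Assume (A1) and (A2) uniformly, (A3), (A4), and $n^\tau h^3\to0$. There is $a>0$ such that, for large $n$, with probability at least $1-4p\exp(-an^{1-2\tau})$,*
$$
\max_k|\hat\omega_k-\omega_k|\le \frac c2n^{-\tau}\qquad\text{and}\qquad|\hat{\mathcal D}|\le\frac2c\,n^\tau\sum_k\omega_k .
$$
*If a set $\mathcal D$ satisfies $\min_{k\in\mathcal D}\omega_k\ge2cn^{-\tau}$, then, for large $n$,*
$$
\Pr(\mathcal D\subseteq\hat{\mathcal D})\ge1-4|\mathcal D|\exp(-an^{1-2\tau}).
$$

**REMARK 3.** These bounds give the conclusions of Theorems 2 and 3 of KXZ, where uniformity is left implicit. Their additional bandwidth condition includes $n^\tau h^2\to0$, which implies ours.

## Supplement: Technical Proofs

Rescaling $K$ and $h$ leaves the statements unchanged, so assume that $K$ vanishes outside $[-1,1]$. We take $n$ large, and $C$ denotes a constant that may change from line to line. Abbreviate $f=f_U$ and $F=F_{V|U}$. By (A1) and (A2), $f$ is Lipschitz on $\mathcal X_1$, and $\partial_uF$ and $\partial_u^2F$ are bounded. Put
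$$
x_{ij}=(U_i-U_j)/h,\qquad \delta=h+\{\log n/(nh)\}^{1/2}.
$$
Condition (A4) gives
$$
\delta^2=o(h),\qquad h^2\delta^2+(nh)^{-1}=o(n^{-1/2}).\tag{S.1}
$$

### S.1 An identity and a lemma

Define the vectors $m(v),\epsilon(v)$ and the symmetric matrix $A$ by
$$
m_i(v)=F(v|U_i),\qquad \epsilon_i(v)=I(V_i<v)-m_i(v),\qquad A=W+W^\top-W^\top W .
$$
Then $T_1=n^{-2}\sum_k\|(I_n-W)(m+\epsilon)\|^2$, with $m$ and $\epsilon$ evaluated at $V_k$. Since $(I_n-W)^\top(I_n-W)=I_n-A$,
$$
\begin{aligned}
T_1&=\frac1{n^2}\sum_k\Big\{\|\epsilon\|^2+\|(W-I_n)m\|^2+2\epsilon^\top(I_n-A)m-\epsilon^\top A\epsilon\Big\}\\
&=:S_1+B_1+L_1-Q_1 .
\end{aligned}\tag{S.2}
$$
The term $S_1$ will give the root-$n$ limit, $B_1$ the bias, and $Q_1$ the null limit.

To describe $W$ and $A$, let $J(u)=\{x:u+hx\in\mathcal X_1\}$ and
$$
\rho_h(u)=\frac{\int_{J(u)}xK(x)\,dx}{\int_{J(u)}K(x)\,dx},\qquad
a_1(u,u')=\frac{K^*\{(u-u')/h\}}{h\sqrt{f(u)f(u')}},\qquad
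\Delta_{ij}=A_{ij}-\frac{a_1(U_i,U_j)}n .
$$

**Lemma 1.** *There are events $E_n$, determined by $U_1,\dots,U_n$, with $\Pr(E_n)\to1$, on which the rows of $W$ and $A$ sum to one and, uniformly in $i,j,v$:*

*(a) $|A_{ij}|\le C(nh)^{-1}I(|x_{ij}|\le2)$, $\ \sum_j|A_{ij}|\le C$, and $\sum_{i,j}A_{ij}^2\le C/h$;*

*(b) $\{(W-I_n)m(v)\}_i=h\rho_h(U_i)\,\partial_uF(v|U_i)+O(h\delta)$;*

*(c) $\sum_{i,j}\Delta_{ij}^2\le C$ and $\sum_i|\Delta_{ii}|\le C\delta/h$.*

*Proof.* Let $(\phi,\chi)$ be one of the four pairs $(I_{[-2,2]},1)$, $(K,1)$, $(xK(x),1)$, $(K,K)$. Given $U_i$ and $U_j$, the variables $\phi(x_{li})\chi(x_{lj})$, $l\notin\{i,j\}$, are independent and bounded, with variance $O(h)$. By Bernstein's inequality, their sum is within $C(nh\log n)^{1/2}$ of its mean with probability at least $1-n^{-3}$. A union bound and the Lipschitz property of $f$ give an event $E_n$ of probability $1-O(1/n)$ on which, for all $i,j$ and all four pairs,
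$$
\frac1{nh}\sum_l\phi(x_{li})\chi(x_{lj})=f(U_i)\int_{J(U_i)}\phi(x)\chi(x+x_{ij})\,dx+O(\delta).\tag{S.3}
$$

(a) By the first pair, each $i$ has at most $Cnh$ indices $j$ with $|x_{ij}|\le2$. The set $J(U_i)$ contains $[0,1]$ or $[-1,0]$, so $\int_{J(U_i)}K\ge1/2$. By the second pair, $\hat f_i=(nh)^{-1}\sum_lK(x_{li})$ is therefore bounded away from zero. Hence $W\mathbf 1=\mathbf 1$, $A\mathbf 1=\mathbf 1$, and
$$
0\le W_{ij}=K(x_{ji})/(nh\hat f_i)\le C(nh)^{-1}I(|x_{ij}|\le1).
$$
This bound and the count of neighbors give (a).

(b) By Taylor's formula, the left side is $h\,\partial_uF(v|U_i)\sum_jW_{ij}x_{ji}+O(h^2)$. By the second and third pairs, $\sum_jW_{ij}x_{ji}=\rho_h(U_i)+O(\delta)$.

(c) Call $i$ interior if $J(U_i)\supseteq[-2,2]$. For such $i$, (S.3) gives $\hat f_l=f(U_i)+O(\delta)$ whenever $|x_{li}|\le1$. The fourth pair then yields
$$
nhA_{ij}=\frac{K(x_{ji})}{\hat f_i}+\frac{K(x_{ij})}{\hat f_j}-\frac1{nh}\sum_l\frac{K(x_{li})K(x_{lj})}{\hat f_l^{\,2}}
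=\frac{K^*(x_{ij})}{f(U_i)}+O(\delta).
$$
Thus $\Delta_{ij}=O\{\delta/(nh)\}$ in interior rows. The remaining $U_i$ lie within $2h$ of an endpoint, so they number $O(nh)$ by the count in (a). In their rows, $\Delta_{ij}=O\{1/(nh)\}$. Every row has $O(nh)$ nonzero entries. The two sums in (c) are therefore $O(\delta^2/h+1)=O(1)$ and $O(\delta/h+1)=O(\delta/h)$. ∎

In the next two sections, statements conditional on $U_1,\dots,U_n$ are made on $E_n$.

### S.2 Proof of Theorem 1(i)

Condition on $U_1,\dots,U_n$ and $V_k$. The errors $\epsilon_i(V_k)$ are bounded by one, and those with $i\ne k$ are independent and centered. By Lemma 1(a),
$$
\{(I_n-A)m\}_i=\sum_jA_{ij}(m_i-m_j)=O(h),
$$
so $\epsilon^\top(I_n-A)m$ has conditional $L^2$ norm $O(hn^{1/2})$. In $\epsilon^\top A\epsilon$, the diagonal contributes $O(1/h)$, and row and column $k$ contribute $O(1)$. The rest has second moment at most $2\sum A_{ij}^2=O(1/h)$. Summing over $k$ by the triangle inequality gives
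$$
L_1=O_p(hn^{-1/2}),\qquad Q_1=O_p\{(nh)^{-1}\}.\tag{S.4}
$$

The other two terms are handled by the projection of Hoeffding (1948). If $|w|\le C$, where $w$ may depend on $n$, put $\mu=Ew(Z_1,Z_2)$ and $\bar w(z)=Ew(z,Z)+Ew(Z,z)$. Then
$$
\frac1{n^2}\sum_{i,k}w(Z_i,Z_k)=\mu+\frac1n\sum_i\{\bar w(Z_i)-2\mu\}+O_p(n^{-1}).\tag{S.5}
$$
Indeed, the remainder is the double average of a bounded function that is centered in each argument. Its off-diagonal terms are uncorrelated unless their index sets coincide.

Taking $w(Z_i,Z_k)=\epsilon_i(V_k)^2$ gives
$$
S_1=\theta_1+\frac1n\sum_i\{\psi_1(Z_i)-E\psi_1(Z)\}+O_p(n^{-1}).\tag{S.6}
$$
Lemma 1(b), followed by (S.5) with $w(Z_i,Z_k)=\{\rho_h(U_i)\partial_uF(V_k|U_i)\}^2$, gives
$$
B_1=h^2\int_{\mathcal X_1}\rho_h(u)^2q_1(u)\,du+O_p(h^2n^{-1/2}+h^2\delta^2).
$$
By the symmetry of $K$, the function $\rho_h$ vanishes farther than $h$ from the endpoints. Substituting $u=e\pm sh$ near each endpoint $e$, and using that $q_1$ is Lipschitz, shows that the integral is $h\kappa\sum_eq_1(e)+O(h^2)$. Together with (S.1), (S.2), (S.4) and (S.6), this yields
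$$
T_1=\theta_1+\kappa h^3\sum_{e\in\partial\mathcal X_1}q_1(e)+\frac1n\sum_i\{\psi_1(Z_i)-E\psi_1(Z)\}+o_p(n^{-1/2}).\tag{S.7}
$$
Insert (S.7) and its counterpart for $T_2$ into (2.1), and apply the central limit theorem. ∎

### S.3 Proof of Theorem 1(ii)

Under independence, $m(v)=F_V(v)\mathbf 1$, so $B_1=L_1=0$. With $s=F_V(V)$, we have $\psi_1(Z)=\{s^3+(1-s)^3\}/3+s(1-s)=1/3$. Thus (S.6) gives $S_1=1/6+O_p(1/n)$, and
$$
n\,\widehat{CCD}=3n(Q_1+Q_2)+O_p(1).\tag{S.8}
$$
Let
$$
g_1(v,v')=\int\{I(v<t)-F_V(t)\}\{I(v'<t)-F_V(t)\}\,dF_V(t).
$$
This function is bounded by one and centered in each argument, and
$$
Eg_1(V_1,V_2)^2=\int_0^1\!\!\int_0^1\{\min(s,t)-st\}^2\,ds\,dt=1/90 .
$$
Put $\zeta_{ijk}=\epsilon_i(V_k)\epsilon_j(V_k)-g_1(V_i,V_j)$ for $i\ne j$, and $\zeta_{iik}=\epsilon_i(V_k)^2-1/6$. Then
$$
nQ_1=\frac{\operatorname{tr}A}6+\sum_{i\ne j}A_{ij}g_1(V_i,V_j)+\frac1n\sum_{i,j,k}A_{ij}\zeta_{ijk}.\tag{S.9}
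$$
The last term is $O_p(1)$. To see this, condition on $U_1,\dots,U_n$ and split it into three parts, using Lemma 1(a) for each.

- Terms with $k\in\{i,j\}$ contribute at most $Cn^{-1}\sum_{i,j}|A_{ij}|=O(1)$.
- Terms with $i=j\ne k$ are centered, and independent unless they share an index. Their contribution has variance at most $Cn^{-2}n^3(nh)^{-2}=o(1)$.
- A term with distinct $i,j,k$ has mean zero given any two of $V_i,V_j,V_k$. Such terms are uncorrelated unless their index sets coincide, so their contribution has variance at most $Cn^{-1}\sum_{i,j}A_{ij}^2=o(1)$.

By Lemma 1(c) and $E\{1/f(U)\}=|\mathcal X_1|$,
$$
\operatorname{tr}A=\frac{K^*(0)}{nh}\sum_i\frac1{f(U_i)}+O(\delta/h)=\frac{|\mathcal X_1|K^*(0)}h+O_p(\delta/h).
$$
Replacing $A_{ij}$ by $a_1(U_i,U_j)/n$ in the middle term of (S.9) causes an error with conditional second moment at most $2\sum\Delta_{ij}^2=O(1)$. Adding the two directions in (S.8), and using $\delta=o(h^{1/2})$, we obtain
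$$
h^{-1/2}\big\{nh\,\widehat{CCD}-\ell K^*(0)\big\}=\frac{6h^{1/2}}n\sum_{i<j}H(Z_i,Z_j)+o_p(1),\tag{S.10}
$$
where
$$
H(z,z')=a_1(u,u')g_1(v,v')+a_2(v,v')g_2(u,u').
$$

The function $H$ is symmetric and centered in each argument, with $|H|\le C/h$ and $\sup_zE|H(z,Z)|\le C$. A change of variables gives $hEa_1(U_1,U_2)^2\to|\mathcal X_1|R(K^*)$. By independence, the cross term in $EH^2$ is at most $2E|a_1|\,E|a_2|=O(1)$ in absolute value. Hence
$$
hEH(Z_1,Z_2)^2\to\ell R(K^*)/45,
$$
which is positive because $\int K^*=1$. The leading term in (S.10) thus has mean zero and variance tending to $18\ell R(K^*)/45=\frac25\ell R(K^*)$. This proves the convergence in probability.

For normality, we use Theorem 1 of Hall (1984). Let $H=H_n$ be symmetric, square integrable and centered in each argument, and put $G(z,z')=E\{H(Z,z)H(Z,z')\}$. The theorem states that $\sum_{i<j}H(Z_i,Z_j)$ is asymptotically normal with mean zero and variance $n^2EH^2/2$, provided that
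$$
\frac{EG(Z_1,Z_2)^2+n^{-1}EH(Z_1,Z_2)^4}{\{EH(Z_1,Z_2)^2\}^2}\to0 .
$$
Our two bounds on $H$ give $|G|\le C/h$, $E|G|\le C$ and $EH^4\le C/h^3$. The ratio is therefore $O\{h+(nh)^{-1}\}$, which tends to zero. ∎

### S.4 Proof of Theorem 2

We bracket $T_1$ between two statistics with bounded differences. Let $N_i=\#\{j:|x_{ji}|\le1\}$ and
$$
d_i=\frac1{N_i}\sum_jK(x_{ji}),\qquad r_{ik}=\frac1{N_i}\sum_jK(x_{ji})\{I(V_j<V_k)-I(V_i<V_k)\}.
$$
Then $|r_{ik}|\le d_i\le\sup K$, and the $(i,k)$ summand of $T_1$ is $(r_{ik}/d_i)^2$ when $d_i>0$. By the proof of Lemma 1(a), there is a constant $\eta>0$ such that every $d_i\ge\eta$ on $E_n$. Define
$$
T^-=\frac1{n^2}\sum_{i,k}\frac{r_{ik}^2}{\max(d_i,\eta)^2},\qquad
T^+=\frac1{n^2}\sum_{i,k}\Big\{1-\frac{d_i^2-r_{ik}^2}{\max(d_i,\eta)^2}\Big\}.
$$
Always $T^-\le T_1\le T^+$, with equality on $E_n$. The summands lie in $[0,1]$ and are Lipschitz in $(d_i,r_{ik})$.

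Deleting an observation $l\notin\{i,k\}$ changes the averages $d_i$ and $r_{ik}$ by at most $CI(|x_{li}|\le1)/N_i$. Moreover,
$$
\sum_iI(|x_{li}|\le1)/N_i\le2,
$$
because all sample points in either half of $[U_l-h,U_l+h]$ are within $h$ of one another. This is a covering argument in the spirit of Stone (1977). A replacement is a deletion followed by an insertion, and at most $2n$ summands have $l\in\{i,k\}$. So replacing one observation changes $T^\pm$ by at most $C/n$. The bounded-difference inequality (McDiarmid, 1989) then bounds each one-sided probability that $T^\pm$ deviates from its mean by $t$ by $\exp(-2nt^2/C^2)$.

In particular, $T^\pm=ET^\pm+O_p(n^{-1/2})$. Comparison with (S.7) gives $ET^\pm=\theta_1+O(n^{-1/2}+h^3)$. Use the upper tail of $T^+$ and the lower tail of $T^-$, and do the same for $T_2$. By (2.1),
$$
\Pr\big\{|\widehat{CCD}-CCD|>t+C(n^{-1/2}+h^3)\big\}\le4\exp(-nt^2/C),\qquad t>0.
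$$
All estimates leading to (S.7) have constants that depend only on $K$ and on the bounds assumed uniform in Section 3. This inequality therefore holds for every pair $(X_k,Y)$ with the same $C$.

Take $t=cn^{-\tau}/4$, which exceeds $C(n^{-1/2}+h^3)$ for large $n$. A union bound over all $k$ gives the first inequality of Theorem 2. On that event, each $k\in\hat{\mathcal D}$ has $\omega_k\ge cn^{-\tau}/2$, which gives the size bound. A union bound over $\mathcal D$ gives the last assertion. ∎
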